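\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CI}{C^{(I)}}
\newcommand{\Pfa}{P_{\mathrm{fa}}}
\newcommand{\Pev}{P_{\mathrm{ev}}}
\newcommand{\Pinv}{P_{\mathrm{inv}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{The Capacity of One-Way Content Identification on the Sphere Against Informed Pirates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rights holder wants a security company to recognize pirated copies of its content from hash values that do not allow the content to be reconstructed. We determine the capacity of this task over all hash functions, for items that are independent and uniform on the unit sphere of $\mathbb{R}^n$, as $n\to\infty$. The pirate may move an item by any angle up to $\theta$ after learning $nL$ nats about the hash values, where $0\le L\le\infty$. The security company must be unable to come within angle $\phi$ of an item in $e^{nK}$ guesses. Its decoder may return a short list, and hash length and computation are unrestricted. We obtain the capacity in closed form, with a strong converse, for all acute $\theta,\phi$ and all $K$ below the blind-guessing exponent. Depending on the parameters, an optimal hash hides the item among decoys, adds noise to it, or combines the two. The converse rests on a new isoperimetric inequality. It gives, with the optimal exponent, the mass that a distribution must place on some small cap when its support has a small neighborhood. For nonuniform content whose normalized log-density is Lipschitz and concentrates, the same formula, shifted by a constant, is exact in the limit of small angles.
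\end{abstract}

\section{Introduction}
\label{sec:intro}

Content identification systems let a sharing platform recognize uploads of protected material by comparing them with hash values of the originals. Two kinds of attack on deployed perceptual hashes have been documented. A pirate who knows enough about the hash can evade it with a small, deliberately chosen change \cite{struppek}. A holder of the hash can sometimes reconstruct a recognizable version of the original \cite{hawkes}. The natural defenses pull against each other. A hash that leaves the original uncertain must accept copies of every plausible original, and then it separates fewer items.

Tun\c{c}, Altu\u{g}, Kozat and M{\i}h\c{c}ak \cite{tunc} posed the underlying information-theoretic question. A rights holder hires a security company to search for illegal copies, but does not trust it with the content. How many items can be identified if the hash values must not permit an accurate estimate of the originals? For finite alphabets they obtained the answer $\max I(U;Y)$, where $U$ is a hash symbol, $Y$ is a symbol of the pirated copy, and the maximum is subject to a lower bound on the expected distortion of the best estimate. Their constraint is modeled on the approximate one-wayness that is desired of a robust hash.

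That result has three restrictions. The hash is a memoryless perturbation of the content, the pirate is a fixed random channel, and security is measured by the average error of one estimate. The third restriction becomes serious once the first is lifted. For example, if a uniformly random unit vector $x$ is hashed to the unordered pair $\{x,-x\}$, the least mean squared error is the same as with no hash at all, although two guesses recover $x$. Schieler and Cuff \cite{henchman} discuss this weakness of average distortion, and propose to measure secrecy by the size of a list that contains a good reconstruction.

In this paper, we remove all three restrictions for content on the unit sphere. This is the model for normalized white Gaussian signals, and an idealized model for feature vectors compared by cosine similarity. The hash is an arbitrary randomized function of the entire database. The pirate makes any change of angle at most $\theta$, and may use $nL$ nats of information about the hash values. The security company may make $e^{nK}$ guesses, none of which should fall within angle $\phi$ of the item. The decoder may return several labels, but it should return none for an innocent upload.

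Blind guessing succeeds if $e^K\sin\phi>1$, so we assume $e^K\sin\phi<1$ and write $\sin\alpha=e^K\sin\phi$. For independent uniform items, the capacity $C$ has two regimes. If $\sin\phi\ge\sqrt{1-e^{-2K}}\tan\theta$, then
\[
C=-\ln\sin\theta-K\qquad\text{for every } L.
\]
Each nat of security then costs one nat of identification rate, and knowledge of the hash does not help the pirate. Otherwise, the capacity falls from $-\frac12\ln(1-\cos^2\alpha\cos^2\theta)$ at $L=0$, which is the Gaussian form of $I(U;Y)$, to
\[
-\ln\sin\min\left\{\frac{\pi}{2},\ \arccos\frac{\cos\alpha}{\cos\phi}+\arccos\frac{\cos\theta}{\cos\phi}\right\}
\]
at $L=\infty$. We also determine it for every intermediate $L$. Above capacity, the probabilities of evasion and of inversion asymptotically sum to at least one.

Several neighboring problems have been solved. Identification capacity without secrecy is found in \cite{willems}, and with a storage constraint in \cite{tuncel}. Merhav \cite{merhav} studies false-accept and false-reject exponents for authentication by secret keys. Sreekumar, Cohen and G\"und\"uz \cite{sreekumar} treat testing against conditional independence with privacy measured by equivocation, or by average distortion when past symbols are disclosed. In these works the query is produced by a random channel. Worst-case robustness is studied in \cite{boyle,certphash}, and Ingber, Courtade and Weissman \cite{icw} use L\'evy's isoperimetric inequality to find the optimal compression of Gaussian data for similarity queries without false negatives (see also \cite{capcover}). To our knowledge, the trade-off with exponential one-wayness has not been determined before, even for $L=0$.

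L\'evy's inequality alone does not settle it. A compressed description leaves a set of candidates of large \emph{volume}, and caps minimize the neighborhood of such a set. A one-way hash only has to leave a set that is hard to \emph{cover}, and that set may be finite. Our main tool, Theorem~\ref{thm:iso}, is the isoperimetric inequality for this situation. Its extremal sets, on the exponential scale, are sparse codes on the boundary of a cap. The closest geometric results that we know are Pajor's volumetric bound on packing numbers, as used by Liu \cite{liu}, and the extension of L\'evy's inequality to intersections with caps in \cite{barnes}. Our construction combines two known ideas. One is to map the item to a random codeword by a random isometry \cite{dodis,ironmask}. The other is that a random codebook is hard to cover \cite{henchman}.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:results} states the capacity theorem and proves the isoperimetric inequality, followed by achievability in Section~\ref{ssec:ach} and the converse in Section~\ref{ssec:conv}. Section~\ref{sec:cases} derives the closed forms and treats nonuniform content. Section~\ref{sec:concl} concludes.

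\section{Notation and Problem Setup}
\label{sec:setup}

\subsection{Notation}

Logarithms are natural, and $s^+=\max\{s,0\}$. For $n\ge3$, $\Sp$ is the unit sphere of $\mathbb{R}^n$, $\sigma$ is its uniform probability measure, and $\angle(x,y)$ is geodesic distance. A \emph{$t$-cap} is a set $\Cp(x,t)=\{y:\angle(x,y)\le t\}$, and $A_t=\bigcup_{x\in A}\Cp(x,t)$. In polar coordinates about $x$ we write $y(r,b)=x\cos r+b\sin r$, where the \emph{direction} $b$ is a unit vector orthogonal to $x$. Under $\sigma$, the direction is uniform and independent of $r$, and $r$ has density $\kappa_n\sin^{n-2}r$ for a constant $\kappa_n$. The measure of a $t$-cap is denoted by $v_n(t)$. We use three standard facts.

\begin{itemize}
\item[(F1)] For fixed $t\in(0,\pi/2]$, $v_n(t)=e^{o(n)}\sin^n t$.
\item[(F2)] (L\'evy's inequality; see \cite{flm}.) If $A$ is open or closed and $\sigma(A)\ge v_n(t)>0$, then $\sigma(A_s)\ge v_n(\min\{t+s,\pi\})$.
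\item[(F3)] For fixed $0<s<t\le\pi/2$, a $t$-cap can be covered by $e^{o(n)}(\sin t/\sin s)^n$ $s$-caps. In particular, for fixed $\delta>0$ the sphere has a $\delta$-net of size $e^{O(n)}$.
\end{itemize}

Fact (F3) follows from Rogers' theorem \cite{rogers} that, for fixed $\lambda>1$, a Euclidean ball of radius $\lambda$ can be covered by $e^{o(n)}\lambda^n$ unit balls. Indeed, a $t$-cap lies in a ball of radius $\sin t$. Conversely, a ball with radius $\sin s$ and center $z$ meets $\Sp$ inside an $s$-cap, because every unit vector $x$ in it has $\langle x,z\rangle\ge(|z|^2+\cos^2s)/2\ge|z|\cos s$.

\subsection{Problem Setup and Relevant Definitions}

Throughout, the parameters satisfy
\begin{equation}
\theta,\phi\in(0,\pi/2),\qquad 0\le K<-\ln\sin\phi,\qquad 0\le L\le\infty .
\label{eq:range}
\end{equation}
The database consists of $M=\lceil e^{nR}\rceil$ items $X(1),\dots,X(M)\in\Sp$. Unless stated otherwise, they are independent with law $\sigma$. The index $W$ of the attacked item is uniform and independent of everything else.

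\begin{definition}
An \emph{identification code} consists of a hash and a decoder. The hash is an arbitrary Markov kernel from the database to a variable $U$ in a standard Borel space. The decoder is a jointly measurable family of \emph{acceptance regions} $B_w=B_w(U)\subseteq\Sp$. On an upload $y$, it returns the labels $\{w:y\in B_w\}$.
\end{definition}

Any seed or key that the decoder needs is part of $U$. We evaluate a code by three quantities.

\emph{False accusation.} $\Pfa$ is the expected number of labels returned for an innocent upload, that is, an independent draw from the law of the items. For uniform items, $\Pfa=M\,\E\,\sigma(B_W)$.

\emph{Evasion.} For $L<\infty$, a pirate is a possibly randomized map from $(W,X(W))$ to $\lceil e^{nL}\rceil$ points of $\Cp(X(W),\theta)$. The pirate evades the decoder if at least one of these points is outside $B_W$, and $\Pev$ is the supremum over pirates of the probability of this event. For $L=\infty$, we put $\Pev=\Pr[\Cp(X(W),\theta)\not\subseteq B_W]$, with the probability space completed.

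\emph{Inversion.} An inverter maps $(U,W)$ to $\lceil e^{nK}\rceil$ points of $\Sp$. It succeeds if one of them is within angle $\phi$ of $X(W)$, and $\Pinv$ is the supremum over inverters of the probability of success.

\begin{remark}
As in \cite[Proposition~1]{henchman}, a list is equivalent to advice. An insider who sees everything can name the successful entry of a list, and the possible pieces of advice generate a list. So the pirate may equally be viewed as making one upload after receiving $nL$ nats about $U$. The case $L=0$ describes hash values that are hidden from the pirate, and $L=\infty$ describes public ones.
\end{remark}

\section{One-Way Hashing Against Informed Pirates - Capacity Results}
\label{sec:results}

\subsection{Capacity under Evasion and Inversion Constraints}

A rate $R>0$ is \emph{achievable} if some sequence of codes of that rate has $\Pfa,\Pev,\Pinv\to0$. The \emph{capacity} $C$ is the supremum of the achievable rates, or zero if there are none.

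For $\alpha,\theta\in(0,\pi/2)$, $K\ge0$ and $c,\ell\in[0,1]$, put
\begin{gather*}
\chi(c)=\cos\alpha\cos\theta-c\sin\alpha\sin\theta,\qquad
s_1(c)=\sqrt{1-(\chi(c)^+)^2},\qquad
s_2(c)=e^K\sin\theta\sqrt{1-c^2},\\
\Lambda(\ell)=\max_{0\le c\le\ell}\min\{s_1(c),s_2(c)\}.
\end{gather*}

\begin{definition}
The \emph{information capacity} is $\CI=-\ln\Lambda(\ell)$, evaluated at $\sin\alpha=e^K\sin\phi$ and $\ell=\sqrt{1-e^{-2L}}$.
\end{definition}

In the optimal code, the hash leaves about $e^{nK}$ candidates at angle $\alpha$ from a pole. The variable $c$ measures how well the pirate aims away from that pole. The resulting uploads lie in a cap of measure about $s_1(c)^n$, and the union bound over the candidates limits their measure to about $s_2(c)^n$.

\begin{proposition}
\label{prop:basic}
The function $\Lambda$ has the following properties.
\begin{itemize}
\item[(i)] It is positive, jointly continuous in $(\alpha,\theta,K,\ell)$, and nondecreasing in $\ell$.
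\item[(ii)] $\Lambda(\ell)=\min\{s_1(\ell),\Lambda(1)\}$.
\item[(iii)] If $s_2(0)\le s_1(0)$, then $\Lambda(\ell)=s_2(0)$ for all $\ell$. Otherwise $s_1$ and $s_2$ agree at exactly one point of $(0,1)$, and $\Lambda(1)$ is their common value.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app}.
\end{IEEEproof}

\begin{theorem}[One-Way Identification Theorem]
\label{thm:main}
For independent uniform items and all parameters in \eqref{eq:range}, $C=\CI$.
\end{theorem}

The proof uses an isoperimetric inequality and three lemmas. For $0<\phi\le\theta\le\beta<\pi/2$, define
\[
\eta=\arccos\frac{\cos\theta}{\cos\phi},\qquad t(u)=\arccos(\cos\phi\cos u),\qquad
\Gamma(\beta,\theta,\phi)=\max_{0\le u\le\eta}\frac{\sin(\beta-\eta+u)}{\sin t(u)}.
\]
Note that $0\le\eta<\theta$, and that $t$ increases from $\phi$ to $\theta$ on $[0,\eta]$.

\begin{theorem}[Isoperimetric Inequality for Coverings]
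\label{thm:iso}
Let $n\ge3$ and $0<\phi\le\theta\le\beta<\pi/2$. Let $A\subseteq\Sp$ be closed, with $\sigma(A_\theta)\le v_n(\beta)$. Then every probability measure $\mu$ on $A$ satisfies
\[
\sup_z\mu(\Cp(z,\phi))\ \ge\ \frac{\phi}{e^2\beta n}\,\Gamma(\beta,\theta,\phi)^{2-n}.
\]
\end{theorem}

The usual volume argument double counts the pairs $(x,y)$ within a fixed distance of each other. We let that distance depend on how deep $y$ lies inside $A_\theta$.

\begin{IEEEproof}
Let $F=\{y:\angle(x,y)\ge\theta\text{ for all }x\in A\}$. This set is closed, and it is nonempty because it contains $\Sp\setminus A_\theta$. Let $f(y)$ be the distance from $y$ to $F$, and put
\[
\tau(y)=t\big((\eta-f(y))^+\big)\in[\phi,\theta].
\]
Since $\sin^2t(u)=\sin^2\phi+\cos^2\phi\sin^2u$, we have $0\le t'(u)=\cos\phi\sin u/\sin t(u)\le1$. Hence $\tau$ is $1$-Lipschitz. Define the nondecreasing weight
\[
\psi(s)=\big(\sin t((\eta-s)^+)\big)^{2-n}\quad(s>0),\qquad \psi(s)=0\quad(s\le0).
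\]

\emph{Step 1: for every $y$, the set $\{x\in A:\angle(x,y)<\tau(y)\}$ lies in a single $\phi$-cap.}
Let $\xi=f(y)$. If $\xi\ge\eta$, then $\tau(y)=\phi$ and the claim is clear. If $\xi=0$, the set is empty. Otherwise put $u=\eta-\xi$, and choose $y'\in F$ at distance $\xi$ from $y$. Extend the geodesic from $y'$ through $y$ to the point $z$ at distance $\eta$ from $y'$. Then
\[
z\sin\xi=y\sin\eta-y'\sin u .
\]
Every $x$ in the set has $\langle x,y\rangle\ge\cos\phi\cos u$ and $\langle x,y'\rangle\le\cos\theta=\cos\phi\cos\eta$. Therefore
\[
\langle x,z\rangle\sin\xi\ \ge\ \cos\phi\,(\sin\eta\cos u-\sin u\cos\eta)=\cos\phi\sin\xi,
\]
so $x\in\Cp(z,\phi)$.

\emph{Step 2: for every $x\in A$,}
\begin{equation}
\int\mathbf{1}\{\angle(x,y)<\tau(y)\}\,\psi(f(y))\,d\sigma(y)\ \ge\ \frac{\kappa_n\phi}{e^2n}.
\label{eq:step2}
\end{equation}
Where the indicator equals one, we have $y\notin F$ and so $\psi(f(y))=\sin^{2-n}\tau(y)$. Fix a direction $b$ at $x$, and let $r^*\in[\phi,\theta]$ be the first $r$ for which $\tau(y(r,b))=r$. Put $h=\phi/n$. For $r\in(r^*-h,r^*)$ and $\tau=\tau(y(r,b))$, the Lipschitz property gives
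\[
(n-1)h\le r<\tau\le r+2h .
\]
By concavity of the sine,
\[
\left(\frac{\sin r}{\sin\tau}\right)^{n-2}\ge\left(\frac r\tau\right)^{n-2}\ge\left(1+\frac{2}{n-1}\right)^{2-n}\ge e^{-2}.
\]
Integrating over this interval of radii and averaging over $b$ gives \eqref{eq:step2}.

\emph{Step 3: the total weight is small.}
For $0\le\xi<\beta$, the $\xi$-neighborhood of the open set $\{f>\xi\}$ misses $F$, so it lies in $A_\theta$. By (F2), $\sigma(f>\xi)\le v_n(\beta-\xi)$. Letting $\xi\uparrow\beta$ gives $\sigma(f\ge\beta)=0$. Thus, for every $\xi\ge0$, we have $\sigma(f>\xi)\le\sigma(f^*>\xi)$, where $f^*(y)=\beta-\angle(y,z_0)$ and $z_0$ is a fixed point. The layer-cake formula now gives
\begin{equation}
\int\psi(f)\,d\sigma\le\int\psi(f^*)\,d\sigma
=\kappa_n\int_0^\beta\left(\frac{\sin r}{\sin t((r-\beta+\eta)^+)}\right)^{n-2}dr
\le\kappa_n\beta\,\Gamma^{n-2}.
\label{eq:step3}
\end{equation}
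In the last step, the ratio for $r\le\beta-\eta$ is at most its value at $r=\beta-\eta$.

Finally, integrate \eqref{eq:step2} with respect to $\mu$ and exchange the integrals. By Step 1, the left side is at most $\sup_z\mu(\Cp(z,\phi))\int\psi(f)\,d\sigma$. The theorem follows from \eqref{eq:step3}.
\end{IEEEproof}

To relate $\Gamma$ to $\CI$, we introduce, for $\omega\in(0,\pi/2)$, the plane vectors
\[
\bq=(\sin\omega/\sin\phi,\ \cos\omega),\qquad \bp(u)=(\sin\phi\cos u,\ \sin u).
\]
They lie in the first quadrant, and the polar angle of $\bp(u)$ increases with $u$. Direct calculation gives
\begin{gather}
|\bp(u)|=\sin t(u),\qquad \langle\bq,\bp(u)\rangle=\sin(\omega+u),\qquad |\bq|^2\sin^2\phi=1-\cos^2\phi\cos^2\omega,
\label{eq:id1}\\
\sin\phi\,\det(\bq,\bp(\eta))=\sin\omega\sin\eta-\sin^2\phi\cos\omega\cos\eta=\cos\theta\cos\phi\cos\omega-\cos(\omega+\eta).
\label{eq:id2}
\end{gather}

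\begin{lemma}
\label{lem:alg}
Let $0<\phi\le\theta\le\beta<\pi/2$, $0<c<1$ and $G=\sin\beta/(\sin\theta\sqrt{1-c^2})$. If $\Gamma(\beta,\theta,\phi)\ge G$, then $\phi<\theta$, $G\sin\phi<1$, and $\alpha'=\arcsin(G\sin\phi)$ satisfies
\[
\cos\beta\le\cos\alpha'\cos\theta-c\sin\alpha'\sin\theta .
\]
\end{lemma}
\begin{IEEEproof}
Take $\omega=\beta-\eta$. By \eqref{eq:id1}, the ratio that defines $\Gamma$ equals $|\bq|$ times the cosine of the angle between $\bq$ and $\bp(u)$. Hence $|\bq|\ge G$, which gives $G\sin\phi<1$ and $\cos\phi\cos\omega\le\cos\alpha'$.

At $u=\eta$ the ratio is $G\sqrt{1-c^2}<\Gamma$, so the maximum is not attained there. It follows that $\eta>0$, that is, $\phi<\theta$. It also follows that $\bp(\eta)$ has a larger polar angle than $\bq$, since otherwise the ratio would increase on $[0,\eta]$. Therefore
\[
\det(\bq,\bp(\eta))=\sin\theta\sqrt{|\bq|^2-G^2(1-c^2)}\ge cG\sin\theta .
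\]
Substituting in \eqref{eq:id2} yields $c\sin\alpha'\sin\theta\le\cos\theta\cos\alpha'-\cos\beta$.
\end{IEEEproof}

The next lemma is the standard union bound behind random list-decodable codes.

\begin{lemma}
\label{lem:sample}
Fix $\delta,\gamma>0$. There is a constant $m$ with the following property. If $E_1,\dots,E_N$ are independent random closed subsets of $\Sp$ with $\sum_j\Pr[z\in(E_j)_\delta]\le e^{-\gamma n}$ for every $z$, then, with probability tending to one, no point lies in $m$ of them.
\end{lemma}
\begin{IEEEproof}
If a point lies in $m$ of the sets, then a point of a fixed $\delta$-net lies in $m$ of their $\delta$-neighborhoods. For a given net point this has probability at most $e^{-\gamma mn}$, and the net has $e^{O(n)}$ points.
\end{IEEEproof}

\begin{lemma}
\label{lem:nbhd}
Fix $\alpha,\theta\in(0,\pi/2)$ and $K\ge0$, and let $z_0\in\Sp$.
\begin{itemize}
\item[(i)] Let $z_0=y(\alpha,b')$ and $y=y(r,b)$ in polar coordinates about a point $x$. If $r\le\theta$, $c\in[0,1]$ and $\langle b,b'\rangle\ge-c$, then $\langle y,z_0\rangle\ge\chi(c)$.
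\item[(ii)] If $\cC$ consists of at most $\lceil e^{nK}\rceil$ points at angle $\alpha$ from $z_0$, then $\sigma(\cC_\theta)\le e^{o(n)}\Lambda(1)^n$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (i) follows from $\langle y,z_0\rangle=\cos r\cos\alpha+\langle b,b'\rangle\sin r\sin\alpha$.

For (ii), we use Proposition~\ref{prop:basic}(iii). If $s_2(0)\le s_1(0)$, the union bound suffices. Otherwise choose $c\in(0,1)$ with $s_1(c)=s_2(c)=\Lambda(1)$. The set $\{y:\langle y,z_0\rangle\ge\chi(c)\}$ has measure at most $e^{o(n)}s_1(c)^n$. By (i), it contains each cap $\Cp(x,\theta)$, $x\in\cC$, except for a fraction of at most $v_{n-1}(\arccos c)=e^{o(n)}(1-c^2)^{n/2}$. The exceptional parts have total measure at most $e^{o(n)}s_2(c)^n$.
\end{IEEEproof}

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:ach} and~\ref{thm:conv} below.

\subsection{Achievability}
\label{ssec:ach}

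\begin{theorem}[Achievability]
\label{thm:ach}
For independent uniform items, every rate $0<R<\CI$ is achievable by a code that hashes each item separately. With probability tending to one, the number of labels returned is bounded by a constant, simultaneously for all uploads. If $L=\infty$, then $\Pev=0$. If $L=0$, the pirate's upload receives the single label $W$ with probability tending to one.
\end{theorem}

\begin{IEEEproof}
Choose $K_1>K$ and $\alpha_1<\pi/2$ with $\sin\alpha_1>e^{K_1}\sin\phi$. Choose $\ell_1\in(\ell,1)$ if $L<\infty$, and $\ell_1=1$ otherwise. These numbers will be taken close to $K$, $\alpha$ and $\ell$, and $\delta>0$ will then be taken small. Let $\chi_1$ denote $\chi$ with $\alpha_1$ in place of $\alpha$.

\emph{Codebook.} Draw $N=\lceil e^{nK_1}\rceil$ points independently and uniformly among those at angle $\alpha_1$ from a pole $z_0$. The latter points form a sphere of Euclidean radius $\sin\alpha_1$. A $(\phi+\delta)$-cap lies in a ball of radius $\sin(\phi+\delta)$. By (F1) and the observation following (F3), it contains a fraction at most $e^{o(n)}(\sin(\phi+\delta)/\sin\alpha_1)^n$ of that sphere. For small $\delta$, Lemma~\ref{lem:sample} therefore applies to the $\phi$-caps around the sampled points. We fix an outcome $\cC=\{a_1,\dots,a_N\}$ for which every $\phi$-cap contains fewer than $m$ codewords, where $m$ is constant.

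\emph{Hash and decoder.} For each item, independently, choose $J_w$ uniformly in $\{1,\dots,N\}$. Then choose $Q_w$ uniformly among the orthogonal matrices with $Q_wa_{J_w}=X(w)$. The hash is $U=(Q_1,\dots,Q_M)$. The acceptance regions are $B_w=Q_wB$, where
\[
B=\cC_\theta\cap\{y:\langle y,z_0\rangle\ge\chi_1(\ell_1)\}.
\]

\emph{Inversion.} Since $X(w)$ is uniform, $Q_w$ is Haar distributed for each value of $J_w$. So $J_W$ is uniform given $(U,W)$, and $\Pinv\le m\lceil e^{nK}\rceil/N\to0$.

\emph{Evasion.} Condition on $W$ and on $X(W)=x$. In polar coordinates about $x$, we have $Q_Wz_0=y(\alpha_1,b')$ with $b'$ uniform. Every point $y(r,b)$ with $r\le\theta$ lies in $Q_W\cC_\theta$. By Lemma~\ref{lem:nbhd}(i), it is rejected only if $\langle b,b'\rangle<-\ell_1$. This is impossible if $\ell_1=1$. Otherwise
\[
\Pev\le\lceil e^{nL}\rceil\,e^{o(n)}(1-\ell_1^2)^{n/2}\to0,
\]
because $\sqrt{1-\ell_1^2}<e^{-L}$.

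\emph{False accusation.} The set $B_\delta$ is contained both in $\cC_{\theta+\delta}$ and in $\{y:\langle y,z_0\rangle\ge\chi_1(\ell_1)-\delta\}$. Bound the first by Lemma~\ref{lem:nbhd}(ii) and the second by (F1). As $(K_1,\alpha_1,\ell_1,\delta)\to(K,\alpha,\ell,0)$, the smaller of the two exponential bases tends to $\min\{\Lambda(1),s_1(\ell)\}=e^{-\CI}$. We may thus fix the parameters so that $M\sigma(B_\delta)\le e^{-\gamma n}$ for some $\gamma>0$ and all large $n$. In particular, $\Pfa\to0$.

Lemma~\ref{lem:sample}, applied to the sets $Q_wB$, gives the uniform bound on the number of labels. If $L=0$, the upload is independent of the matrices $Q_w$ with $w\ne W$, given $W$. It therefore receives a wrong label with probability at most $M\sigma(B)\to0$.
\end{IEEEproof}

\subsection{Converse}
\label{ssec:conv}

The converse needs no assumption on the number of items or on their law.

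\begin{theorem}[Strong Converse]
\label{thm:conv}
Assume \eqref{eq:range}, and let $\rho>\CI$. For any joint law of the items, every sequence of codes with $\E\,\sigma(B_W)\le e^{-n\rho}$ for all large $n$ satisfies
\[
\liminf_{n\to\infty}\,(\Pev+\Pinv)\ge1 .
\]
\end{theorem}

For uniform items and $R>\CI$, the hypothesis holds with $\rho=R$ as soon as $\Pfa\le1$. For arbitrary items, it holds with any $\rho\in(\CI,R)$ if the decoder never returns more than $e^{o(n)}$ labels. Thus such a decoder cannot exceed $\CI$ even if the content itself is designed.

We first treat a single acceptance region. For a Borel set $B$, let
\[
\varepsilon_B(x)=\sigma(\Cp(x,\theta)\setminus B)/v_n(\theta)
\]
be the fraction of the admissible copies of $x$ that $B$ misses.

\begin{lemma}
\label{lem:single}
Fix $L<\infty$, $\rho>\CI$ and $\zeta\in(0,1)$. For all large $n$, there is no pair consisting of a Borel set $B$ and a probability measure $\mu$ such that
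\begin{itemize}
\item[(a)] $\sigma(B)\le e^{-n\rho}$;
\item[(b)] every $\phi$-cap has $\mu$-measure at most $e^{-nK}/\zeta$;
\item[(c)] $(1-\varepsilon_B(x))^{\lceil e^{nL}\rceil}\ge\zeta$ for $\mu$-almost every $x$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Suppose that such pairs exist for infinitely many $n$, and consider only these $n$.

\emph{Case $L>0$.} We sample from $\mu$ so few points that the parts of their caps missed by $B$ are, together, no larger than $e^{-n\rho+o(n)}$. Theorem~\ref{thm:iso} then applies to the sample.

By (c), $\varepsilon_B(x)\le e^{-nL}\ln(1/\zeta)$ almost surely. Define $\beta<\pi/2$ by $\sin\beta=e^{-\rho}$. Since $B$ contains most of a $\theta$-cap, (a) and (F1) give $\beta\ge\theta$. Since $\rho>\CI$ and $0<\ell<1$, continuity provides $c\in(0,\ell]$ with $\sin\beta<\min\{s_1(c),s_2(c)\}$. Hence
\[
\cos\beta>\chi(c),\qquad 1<G:=\frac{\sin\beta}{\sin\theta\sqrt{1-c^2}}<e^K .
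\]
Choose $\alpha'<\alpha$ so close to $\alpha$ that $\sin\alpha'>G\sin\phi$ and
\begin{equation}
\cos\beta>\cos\alpha'\cos\theta-c\sin\alpha'\sin\theta .
\label{eq:contra}
\end{equation}
Define $\phi'\in(\phi,\pi/2)$ by $G\sin\phi'=\sin\alpha'$. Choose $\delta>0$ with $\phi'+\delta<\pi/2$ and $G\sin(\phi'+\delta)<\sin\alpha$. By (b) and (F3), every $(\phi'+\delta)$-cap has $\mu$-measure at most $e^{o(n)}(\sin(\phi'+\delta)/\sin\alpha)^n$, which is exponentially smaller than $G^{-n}$.

Draw $N=\lceil G^n\rceil$ independent points from $\mu$. By Lemma~\ref{lem:sample}, there is an outcome in which all points satisfy (c) and every $\phi'$-cap contains fewer than $m$ of them, counted with multiplicity, for a constant $m$. Let $A$ be the set of these points. Since $\sqrt{1-c^2}\ge e^{-L}$, we have $Ge^{-L}\sin\theta\le\sin\beta$, and so
\[
\sigma(A_\theta)\le\sigma(B)+Ne^{-nL}\ln(1/\zeta)\,v_n(\theta)\le e^{o(n)}\sin^n\beta .
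\]
For any fixed $\beta'\in(\beta,\pi/2)$, this is at most $v_n(\beta')$ when $n$ is large. Put $\phi''=\min\{\phi',\theta\}$. Theorem~\ref{thm:iso}, applied to the empirical measure of the sample, gives
\[
\frac mN\ge\frac{\phi''}{e^2\beta' n}\,\Gamma(\beta',\theta,\phi'')^{2-n}.
\]
Letting $n\to\infty$ and then $\beta'\downarrow\beta$, we obtain $\Gamma(\beta,\theta,\phi'')\ge G$. Lemma~\ref{lem:alg} shows that $\phi''<\theta$, so $\phi''=\phi'$. The inequality in that lemma then contradicts \eqref{eq:contra}.

\emph{Case $L=0$.} We reduce to the first case by the blowing-up method \cite{agk}. A small set can have a large neighborhood, so we first replace $B$ by a likelihood region.

Let $X\sim\mu$, and let $Y$ be uniform in $\Cp(X,\theta)$. The density of $Y$ with respect to $\sigma$ is $\mu(\Cp(y,\theta))/v_n(\theta)$, which is upper semicontinuous. Let $D$ be the closed set on which it is at least $\zeta e^{n\rho}/2$. By (a) and (c), $\Pr[Y\in B\setminus D]\le\zeta/2$ and $\Pr[Y\in B]\ge\zeta$. Hence $\Pr[Y\in D]\ge\zeta/2$, and the set $T=\{x:1-\varepsilon_D(x)\ge\zeta/4\}$ has $\mu(T)\ge\zeta/4$.

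Fix $\rho'\in(\CI,\rho)$. Every $y\in D_{2\delta}$ has $\mu(\Cp(y,\theta+2\delta))\ge\zeta e^{n\rho}v_n(\theta)/2$. For small fixed $\delta$ and large $n$, Markov's inequality gives
\[
\sigma(D_{2\delta})\le\frac{2\,v_n(\theta+2\delta)}{\zeta e^{n\rho}v_n(\theta)}\le e^{-n\rho'}.
\]

Let $x\in T$. The ratio $v_n(\theta-\delta)/v_n(\theta)$ is exponentially small. So for some $r\in[\theta-\delta,\theta]$, the directions $b$ with $y(r,b)\in D$ have measure at least $\zeta/8$, which exceeds $v_{n-1}(\pi/2-\delta/2)$ for large $n$. By (F2) on the sphere of directions, the $\delta$-neighborhood of these directions misses a set of measure at most $v_{n-1}(\pi/2-\delta/2)$. If $b'$ is in this neighborhood and $r'\in[\theta-\delta,\theta]$, then $y(r',b')\in D_{2\delta}$. Consequently,
\[
\varepsilon_{D_{2\delta}}(x)\le\frac{v_n(\theta-\delta)}{v_n(\theta)}+v_{n-1}\Big(\frac\pi2-\frac\delta2\Big)\le e^{-2nL'}
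\]
for some fixed $L'>0$, uniformly in $x\in T$. The pair $(D_{2\delta},\mu(\cdot\mid T))$ thus satisfies (a)--(c) with $(\rho',L',\zeta^2/4)$ in place of $(\rho,L,\zeta)$. Since $\CI$ is nonincreasing in $L$, this contradicts the first case.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
If $L=\infty$, replace it by a finite value for which $\CI<\rho$ still holds. This is possible by continuity, and it can only decrease $\Pev$. Fix $\rho'\in(\CI,\rho)$ and $\zeta\in(0,1)$. Choose $\delta\in(0,\phi)$ so small that $\CI$, computed with $\phi-\delta$ in place of $\phi$, is below $\rho'$. By Markov's inequality, $\sigma(B_W)\le e^{-n\rho'}$ with probability tending to one.

Consider the pirate who draws $\lceil e^{nL}\rceil$ independent uniform points from $\Cp(X(W),\theta)$. Let $T=\{x:(1-\varepsilon_{B_W}(x))^{\lceil e^{nL}\rceil}\ge\zeta\}$, a set determined by $(U,W)$. Then
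\begin{equation}
1-\Pev\le\E\big(1-\varepsilon_{B_W}(X(W))\big)^{\lceil e^{nL}\rceil}\le\Pr[X(W)\in T]+\zeta .
\label{eq:caught}
\end{equation}

The inverter computes the conditional law of $X(W)$ given $(U,W)$ and restricts it to $T$, without normalizing. It then works greedily on a fixed finite $\delta$-net. As long as the $\phi$-cap around some net point contains uncovered mass greater than $e^{-nK}$, it adds the first such point to its list. This stops within $e^{nK}$ steps, and then every $(\phi-\delta)$-cap has uncovered mass at most $e^{-nK}$.

Suppose that $\sigma(B_W)\le e^{-n\rho'}$ and that the total uncovered mass is at least $\zeta$. After normalization, the uncovered measure would satisfy (a)--(c) with $\rho'$ and $\phi-\delta$. Lemma~\ref{lem:single} excludes this for large $n$. Hence
\[
\Pinv\ge\Pr[X(W)\in T]-\zeta-o(1).
\]
Together with \eqref{eq:caught}, this gives $\Pev+\Pinv\ge1-2\zeta-o(1)$, and $\zeta$ is arbitrary.
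\end{IEEEproof}

\section{Closed Form Expressions and the Case of Nonuniform Content}
\label{sec:cases}

We first evaluate the capacity for uniform items. Recall that $\sin\alpha=e^K\sin\phi$ and $\ell=\sqrt{1-e^{-2L}}$.

\begin{corollary}
\label{cor:closed}
Consider independent uniform items and parameters in \eqref{eq:range}. If
\begin{equation}
\sin\phi\ge\sqrt{1-e^{-2K}}\,\tan\theta,
\label{eq:decoy}
\end{equation}
which holds in particular when $\phi\ge\theta$, then $C=-\ln\sin\theta-K$ for every $L$. Otherwise,
\begin{equation}
C=\max\Big\{-\ln s_1(\ell),\ -\ln\sin\min\{\omega+\eta,\pi/2\}\Big\},\qquad
\cos\omega=\frac{\cos\alpha}{\cos\phi},\quad\cos\eta=\frac{\cos\theta}{\cos\phi}.
\label{eq:closed}
\end{equation}
The first term is the capacity at $L=0$, and the second is the capacity at $L=\infty$.
\end{corollary}

\begin{IEEEproof}
We have $s_2(0)^2-s_1(0)^2=(e^{2K}-1)\sin^2\theta-e^{2K}\sin^2\phi\cos^2\theta$. So \eqref{eq:decoy} says that $s_2(0)\le s_1(0)$, and Proposition~\ref{prop:basic}(iii) gives the first claim. The condition holds for $\phi\ge\theta$ because $\sqrt{1-e^{-2K}}<\cos\phi$.

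Suppose now that \eqref{eq:decoy} fails, so that $\phi<\theta$ and $K>0$. For $\omega$ as in \eqref{eq:closed}, \eqref{eq:id1} gives $|\bq|=e^K$. Let $c^*$ be the sine of the oriented angle from $\bq$ to $\bp(\eta)$. Substituting the definitions of $\omega$ and $\eta$ gives
\begin{equation}
\sin^2\omega\sin^2\eta-\sin^4\phi\cos^2\omega\cos^2\eta=\tan^2\phi\,\big(s_2(0)^2-s_1(0)^2\big).
\label{eq:id3}
\end{equation}
Hence $c^*>0$ by \eqref{eq:id2}. Equations \eqref{eq:id1} and \eqref{eq:id2} now read $s_2(c^*)=\sin(\omega+\eta)$ and $\chi(c^*)=\cos(\omega+\eta)$.

If $\omega+\eta\le\pi/2$, then $s_1(c^*)=s_2(c^*)$, so $\Lambda(1)=\sin(\omega+\eta)$. If $\omega+\eta>\pi/2$, then $\cos^2\alpha+\cos^2\theta<\cos^2\phi$, and $\chi$ vanishes at $c_0=\cot\alpha\cot\theta<c^*$. There $s_1(c_0)=1$ and $s_2(c_0)^2=(1-\cos^2\alpha-\cos^2\theta)/\sin^2\phi>1$, so $\Lambda(1)=1$. Proposition~\ref{prop:basic}(ii) gives \eqref{eq:closed}, and $\Lambda(0)=s_1(0)$ by definition.
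\end{IEEEproof}

The three expressions correspond to three uses of the code of Section~\ref{ssec:ach}. Under \eqref{eq:decoy}, only the number of decoys matters. When the first term of \eqref{eq:closed} dominates, the decoder needs only the point $Q_wz_0$. This is a noisy copy of the item, the spherical counterpart of the hash in \cite{tunc}. When the second term dominates, the code benefits both from the sparsity of the decoys and from their confinement near the noisy copy.

For example, take $\theta=45^\circ$, $\phi=30^\circ$ and $e^{K}=\sqrt2$. The capacity is $\frac12\ln\frac43$ for $L=0$, and $\frac12\ln\frac98$ for all $L\ge\frac12\ln\frac98$. For $L=\infty$, the two simpler approaches both give rate zero here. Accepting the whole $(\alpha+\theta)$-cap around a noisy copy gives $-\ln s_1(1)=0$, and the union bound over the decoys gives $-\ln s_2(0)=0$.

Formula \eqref{eq:closed} also contains an impossibility result. When \eqref{eq:decoy} fails, the capacity at $L=\infty$ is zero exactly when
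\[
K\ge\frac12\ln\left(1+\frac{\cos^2\theta}{\sin^2\phi}\right).
\]
The capacity at $L=0$, in contrast, is positive throughout \eqref{eq:range}.

\begin{remark}
The base $\Gamma$ in Theorem~\ref{thm:iso} cannot be lowered. To see this, let $\beta>\theta$, and put $K=\ln\Gamma$ and $\omega=\beta-\eta$. By \eqref{eq:id1}, $e^K\sin\phi\le|\bq|\sin\phi<1$. If the maximum defining $\Gamma$ is attained at $u=\eta$, then $\Lambda(1)\le s_2(0)=\sin\beta$. Otherwise $\Gamma=|\bq|$ and $\det(\bq,\bp(\eta))>0$. Then $\omega$ is the angle in \eqref{eq:closed}, condition \eqref{eq:decoy} fails by \eqref{eq:id3}, and $\Lambda(1)=\sin\beta$. In both cases, for any $\beta'>\beta$, the codebook of Section~\ref{ssec:ach} can be chosen with $\sigma(\cC_\theta)\le v_n(\beta')$ for large $n$, and each $\phi$-cap contains a fraction at most $m\Gamma^{-n}$ of it. The claim follows because $\Gamma$ is continuous in $\beta$. For $\beta=\theta$, the triangle inequality gives $\Gamma=1$, which a single point attains.
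\end{remark}

We finally drop uniformity. Let the items be independent with a common positive density $p_n$ with respect to $\sigma$. Assume that, for constants $\lambda$ and $d$,
\begin{equation}
|\ln p_n(x)-\ln p_n(x')|\le n\lambda\,\angle(x,x'),\qquad \tfrac1n\ln p_n(X(1))\to d\quad\text{in probability}.
\label{eq:smooth}
\end{equation}
The coordinates of an item may be dependent. For instance, the direction of a centered Gaussian vector with covariance $\Sigma$ has density $(\det\Sigma)^{-1/2}(x^T\Sigma^{-1}x)^{-n/2}$. Condition \eqref{eq:smooth} therefore holds for stationary Gaussian signals whose spectral density is bounded above and away from zero. By Szeg\H{o}'s theorem, $e^{2d}$ is then the ratio of the arithmetic to the geometric mean of the spectrum.

\begin{corollary}
\label{cor:smooth}
Assume \eqref{eq:range} and \eqref{eq:smooth}, and write $\CI(K)$ to display the dependence on $K$. Then
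\[
C\le\big(\CI(K)-d+\lambda\theta\big)^+ .
\]
If $\alpha'\in(0,\pi/2)$ and $K'$ satisfy $\sin\alpha'=e^{K'}\sin\phi$ and $K'>K+2\lambda\alpha'$, then
\[
C\ge\CI(K')-d-\lambda(2\alpha'+\theta).
\]
In particular, $C=\CI(K)-d+o(1)$ as $\theta\to0$ with $\phi/\theta$, $K$, $L$, $\lambda$ and $d$ fixed.
\end{corollary}

\begin{IEEEproof}
Let $\epsilon>0$. Given codes that achieve $R$, delete from every $B_w$ the points where $p_n<e^{n(d-\lambda\theta-\epsilon)}$. With probability tending to one, $\Cp(X(W),\theta)$ contains no such point, so $\Pev$ and $\Pinv$ still vanish. Since $\Pfa\to0$, the new regions have $\E\,\sigma(B_W)\le e^{-n(R+d-\lambda\theta-\epsilon)}$ for large $n$. Theorem~\ref{thm:conv} gives the upper bound.

For the lower bound, use the construction of Section~\ref{ssec:ach} with $K'$ in place of $K$. Choose its parameters so that $\sigma(B)\le e^{-n(\CI(K')-\epsilon)}$ and $K_1>K+2\lambda\alpha_1$. The analysis of evasion was conditional on the item, so it is unchanged. Given $Q_w$, the probability that $J_w=j$ is proportional to $p_n(Q_wa_j)$. All codewords are within $2\alpha_1$ of each other, so this probability is at most $e^{2n\lambda\alpha_1}/N$, and $\Pinv\to0$.

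Let the decoder ignore item $w$ if $p_n(Q_wz_0)>e^{n(d+\lambda\alpha_1+\epsilon)}$. This adds $o(1)$ to $\Pev$. For every other item, $p_n\le e^{n(d+\lambda(2\alpha_1+\theta)+\epsilon)}$ on $Q_wB$. Thus $\Pfa\to0$ whenever $R<\CI(K')-d-\lambda(2\alpha_1+\theta)-2\epsilon$. Now let $\alpha_1\downarrow\alpha'$ and $\epsilon\downarrow0$.

For the last claim, put $a=e^K\phi/\theta$. As $\theta\to0$, we have $s_1(c)/\theta\to\sqrt{1+2ac+a^2}$ and $s_2(c)/\theta\to e^K\sqrt{1-c^2}$, uniformly in $c$. So $\CI(K)+\ln\theta$ has a limit that is continuous in $K$. Every fixed $K'>K$ is admissible for small $\theta$, and letting $K'\downarrow K$ completes the proof.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

For independent uniform items on the sphere, we have found the exact number of nats per dimension that can be identified when the hash must resist both evasion and approximate inversion. The result covers arbitrary hash functions and every level of knowledge of the pirate. A noisy copy of the item, as proposed in \cite{tunc}, is optimal in one region of the parameters. Elsewhere, decoys or a combination of decoys and noise attain a higher rate. All parts of the converse follow from one isoperimetric inequality.

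Several questions are not resolved here. Step 1 in the proof of Theorem~\ref{thm:iso} uses the geometry of the sphere, and we do not know the corresponding sharp inequality for finite alphabets, even with Hamming distance. We have not restricted the length of the hash or the running time of the decoder. For $L>0$, our decoder returns a list of bounded size, and insisting on a single label may lower the capacity.

\appendices
\section{Proof of Proposition~\ref{prop:basic}}
\label{app}

The functions $s_1$ and $s_2$ are jointly continuous in all their arguments, and both are positive at $c=0$. Writing $c=\ell c'$ expresses $\Lambda$ as a maximum over the fixed interval $c'\in[0,1]$. This gives continuity, and the rest of (i) is immediate.

The function $s_1$ is positive and nondecreasing in $c$, while $s_2$ decreases strictly to $s_2(1)=0$. Hence $\Lambda(\ell)\le\min\{s_1(\ell),\Lambda(1)\}$. Let $\bar c$ attain the maximum in $\Lambda(1)$. If $\bar c\le\ell$, then $\Lambda(\ell)=\Lambda(1)$. If $\bar c>\ell$, then $s_2(\ell)\ge s_2(\bar c)\ge\Lambda(1)$, and the choice $c=\ell$ gives $\Lambda(\ell)\ge\min\{s_1(\ell),\Lambda(1)\}$. This proves (ii).

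If $s_2(0)\le s_1(0)$, then $\min\{s_1,s_2\}=s_2$, which is largest at $c=0$. Otherwise the strictly increasing function $s_1-s_2$ has exactly one zero in $(0,1)$. The minimum of $s_1$ and $s_2$ is nondecreasing before that zero and decreasing after it. This proves (iii). \hfill$\blacksquare$

\end{document}
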